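# EXACT COMPLEXITY OF LIPSCHITZ VARIATIONAL INEQUALITIES UNDER MINTY CONDITIONS, AND AN OPTIMAL FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a variational inequality on a closed convex subset of a real Hilbert space of unrestricted dimension. Suppose that its operator $A$ is $L$-Lipschitz and satisfies the strong Minty condition $\langle Ax,x-p\rangle\ge\mu\|x-p\|^2$, where $0<\mu\le L$ and $p$ lies within distance $R$ of the starting point. For every $N$, we determine exactly the smallest distance to $p$ that a deterministic or randomized method can guarantee with $N$ evaluations of $A$. For $N\ge2$ and $\mu\le L/2$ it equals
$$\frac{R}{F_N+\sqrt{F_N^2+(-1)^N}},$$
where $F_N$ is the $N$th Fibonacci polynomial at $\mu/L$. The optimum is attained by a forward-reflected-backward algorithm with explicit steps, one projection per iteration and no inertia. We also find the exact optimum for smooth convex growth functions of slope at most $L$, and for the expected value of $\langle Ax,x-p\rangle$ under the plain Minty condition. Finally, when $\mu\le L/12$, an algorithm with two inertial terms achieves a strictly better linear rate on the monotone subclass.

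*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 68Q25.

*Key words and phrases.* Variational inequality problem, Minty condition, forward-backward algorithm, oracle complexity, Hilbert space.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $L$-Lipschitz continuous. We study the variational inequality problem

$$\text{find } p\in C \text{ with } \langle Ap,x-p\rangle\ge0 \text{ for all } x\in C. \tag{1.1}$$

A point $p\in C$ is a *Minty solution* if

$$\langle Ax,x-p\rangle\ge0\quad\text{for all }x\in C. \tag{1.2}$$

Every Minty solution solves (1.1). The *strong Minty condition* asks that, for some $\mu>0$,

$$\langle Ax,x-p\rangle\ge\mu\|x-p\|^2\quad\text{for all }x\in C. \tag{1.3}$$

It holds at the solution of every strongly monotone or strongly pseudo-monotone problem.

The methods of Korpelevich [8] and Tseng [20] evaluate $A$ twice per iteration. The method of Popov [16] evaluates it once, and the forward-reflected-backward method of Malitsky and Tam [11] also needs only one projection. Izuchukwu, Shehu and Yao [6] and Ofoedu, Otika, Araka and Ibeh [14] studied its inertial form

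$$x_{n+1}=P_C\big(x_n+\theta_n(x_n-x_{n-1})-\gamma_nAx_n-\alpha_n(Ax_n-Ax_{n-1})\big) \tag{1.4}$$

for quasi-monotone operators. In [14], as in the earlier work of Liu and Yang [10], the basic estimates on the iterates use only Lipschitz continuity and (1.2). Quasi-monotonicity enters afterwards, to identify weak cluster points.

Ofoedu *et al.* ask for wider step-size rules, for freedom from the coupling $\alpha_n=\gamma_{n-1}$, and for improvements on the existing methods. They state a convergence theorem for steps arbitrarily close to $1/L$. That range is too large, as Example 5.3 shows. For monotone inclusions, Shehu [18] proved that $1/(2L)$ is the sharp constant step for the method of [11]. A threshold for one iteration does not, however, tell us what other iterations might achieve.

Under (1.3), Kotsalis, Lan and Li [9] showed that (1.4), with $\theta_n=0$ and suitable constant parameters, satisfies

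$$\|x_N-p\|^2\le\frac L\mu\Big(\frac{L}{L+\mu}\Big)^{N-1}\|x_0-p\|^2. \tag{1.5}$$

Linear monotone problems give complexity lower bounds of the same order [2, 13], but with a different constant in the exponent. Exactly matching upper and lower bounds are known for smooth convex minimization [4, 7], strongly convex minimization [5, 19] and fixed point problems [15]. We know of no such result for Lipschitz variational inequalities under (1.2) or (1.3). This suggests the following questions.

**Question 1.** What is the smallest error that any method can guarantee with $N$ evaluations of $A$ under (1.3)? Does some choice of parameters in (1.4) attain it?

**Question 2.** Under (1.2), can any method achieve an average step near $1/L$ per evaluation?

**Question 3.** Is the best possible rate the same when $A$ is also monotone?

We answer these questions when the dimension and the set $C$ are unrestricted. Throughout, $\|x_0-p\|\le R$.

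1. For $0<\mu\le L$, Theorems 4.4 and 4.5 give the optimal error $e_N$ in closed form for every $N$. It is attained by (1.4) with $\theta_n=0$, explicit steps $\gamma_n$, and $\alpha_n=\gamma_{n-1}/(1+2\mu\gamma_{n-1})$. In particular,
$$R\rho^N\le e_N\le R\rho^{N-1},\qquad \rho=\sqrt{1+\frac{\mu^2}{4L^2}}-\frac{\mu}{2L}.$$
The lower bound covers randomized methods that know $C$ completely and have unlimited memory and projections. Theorem 4.4 also treats the nonlinear growth functions of Definition 2.1.

2. Under (1.2), the optimal expected value of $\langle A\hat x,\hat x-p\rangle$ at the output $\hat x$ is $LR^2/(N+1)$ for odd $N$, and $LR^2/\sqrt{N(N+2)}$ for even $N$ (Theorem 4.7). In the sense of Remark 4.8, no method has an asymptotic average step above $1/(2L)$ per evaluation.

3. If $A$ is also monotone and $\mu\le L/12$, an algorithm with two inertial terms has a convergence factor strictly smaller than $\rho$ (Theorem 4.9). Monotone examples therefore cannot yield the sharp lower bound.

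The main idea is to append the solution to the list of iterates. The usual energy estimate then becomes the Lagrangian of a finite convex program in the step lengths. The multipliers of this program define an algorithm, and its feasible points define hard problems. Duality makes the two bounds equal.

The telescoping calculation in the energy estimate comes from [9, 11]. Matching a method with a hard instance follows the approach of [4, 5, 15]. Hiding a chain of coordinates behind small thresholds is a device from [3, 21].

## 2. PRELIMINARIES

An operator $A:C\to H$ is called

(a) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$;

(b) *$\mu$-strongly pseudo-monotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge\mu\|x-y\|^2$;

(c) *quasi-monotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$,

in each case for all $x,y\in C$. The metric projection $P_C$ is nonexpansive and satisfies

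$$\langle P_Cz-z,\,P_Cz-y\rangle\le0\qquad(z\in H,\ y\in C). \tag{2.1}$$

We also use the identity

$$2\langle x-x',x-y\rangle=\|x-y\|^2-\|x'-y\|^2+\|x-x'\|^2. \tag{2.2}$$

Fix $L,R>0$ and an integer $N\ge1$.

**Definition 2.1.** A *growth function* is a convex, continuously differentiable function $\Psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $\Psi'(2R^2)\le L$.

Let $\Psi$ be a growth function or the zero function. The class $\mathcal P(\Psi)$ consists of all problems $(H,C,x_0,A,p)$ such that $x_0,p\in C$, $\|x_0-p\|\le R$, the operator $A:C\to H$ is $L$-Lipschitz, and

$$\langle Ax,x-p\rangle\ge\Psi(\|x-p\|^2)\qquad(x\in C). \tag{2.3}$$

A growth function is nondecreasing, and it is $L$-Lipschitz on $[0,2R^2]$. For a growth function, (2.3) makes $p$ the only solution of (1.1). Condition (1.3) with $0<\mu\le L$ is the case $\Psi(t)=\mu t$.

**Definition 2.2.** An *$N$-evaluation method* is given $H,C,x_0,L,R$ and $\Psi$. It evaluates $A$ at $N$ successively chosen points of $C$ and returns a point $\hat x\in C$. Each choice may be any measurable function of the previous answers and of a random seed.

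**Lemma 2.3** ([17, Section 28]). *Let $f$ be concave and $g_0,\dots,g_N$ convex, all finite on $[0,\infty)^k$. Suppose that all the $g_n$ are negative at some point with positive coordinates. If $t^*$ maximizes $f$ subject to $g_n\le0$ for all $n$, then there are $\lambda_n\ge0$ such that $f-\sum_n\lambda_ng_n$ attains its maximum over $[0,\infty)^k$ at $t^*$, with value $f(t^*)$.*

For $0<\mu\le L$, write $q=\mu/L=2\sinh h$ and $\rho=e^{-h}$. Thus $\rho^{-1}-\rho=q$. The Fibonacci polynomials at $q$ are defined by

$$F_{-1}=1,\qquad F_0=0,\qquad F_{n+1}=qF_n+F_{n-1}.$$

By induction,

$$F_{n-1}F_{n+1}=F_n^2+(-1)^n,\qquad F_n\cosh h=\begin{cases}\sinh nh,& n\text{ even},\\ \cosh nh,& n\text{ odd}.\end{cases} \tag{2.4}$$

## 3. METHOD AND DERIVED ALGORITHM

For $r=(r_1,\dots,r_{N+1})\in[0,\infty)^{N+1}$, put $T_n(r)=\sum_{i>n}r_i^2$. Call $r$ a *chain* if

$$T_0(r)\le R^2,\qquad \Psi(T_n(r))\le Lr_nr_{n+1}\quad(1\le n\le N). \tag{3.1}$$

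Call the chain *strict* if the last $N$ inequalities are strict. All its entries are then positive. Define

$$e_N=\max\{r_{N+1}: r\text{ is a chain}\}. \tag{3.2}$$

The maximum exists by compactness. We shall derive the parameters of the following algorithm from this program.

**Algorithm 1.**

1. Choose $\sigma_0>0$ and $w_n,\mu_n\ge0$ for $1\le n\le N$. Put $w_0=0$, $\sigma_n=\sigma_{n-1}+2\mu_nw_n$ and $x_{-1}=x_0$.

2. For $n=0,\dots,N-1$, compute
$$x_{n+1}=P_C\Big(x_n-\frac{w_{n+1}}{\sigma_n}Ax_n-\frac{w_n}{\sigma_n}(Ax_n-Ax_{n-1})\Big). \tag{3.3}$$

3. Return $x_N$.

This is (1.4) with $\theta_n=0$, $\gamma_n=w_{n+1}/\sigma_n$ and, for $n\ge1$, $\alpha_n=\gamma_{n-1}/(1+2\mu_n\gamma_{n-1})$. It uses $N$ evaluations and $N$ projections. To its parameters we attach the quadratic form

$$\begin{aligned}Q(d)&=\sum_{n=1}^{N+1}\sigma_{n-1}d_n^2-2L\sum_{n=1}^Nw_nd_nd_{n+1}\\&=\sigma_0T_0(d)+2\sum_{n=1}^Nw_n\big(\mu_nT_n(d)-Ld_nd_{n+1}\big).\end{aligned} \tag{3.4}$$

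**Lemma 3.1.** *Let $\Psi$ be a growth function.*

(i) *There are strict chains with $r_{N+1}$ arbitrarily close to $e_N$.*

(ii) *There are parameters for Algorithm 1 and real numbers $c_n$ such that $\Psi(t)\ge\mu_nt-c_n$ for all $t\ge0$, and*
$$d_{N+1}^2-Q(d)+\sigma_0R^2+2\sum_{n=1}^Nw_nc_n\le e_N^2\quad\text{for all }d\in[0,\infty)^{N+1}. \tag{3.5}$$

*Proof.* Use the variables $t_i=r_i^2$. Each $T_n$ is linear in $t$, and $\sqrt{t_nt_{n+1}}$ is concave. Hence maximizing $t_{N+1}$ subject to (3.1) is a convex program, with value $e_N^2$.

For small $\varepsilon>0$, the point $t_i=\varepsilon^i$ satisfies every constraint strictly, because
$$T_0\le2\varepsilon<R^2,\qquad \Psi(T_n)\le2L\varepsilon^{n+1}<L\varepsilon^{n+1/2}.$$
Convex combinations of this point with a maximizer prove (i). In particular $e_N>0$, so (3.1) forces every entry of an optimal chain $r$ to be positive.

By Lemma 2.3, there are $\sigma_0,w_1,\dots,w_N\ge0$ such that the function
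$$t_{N+1}-\sigma_0(T_0-R^2)-2\sum_{n=1}^Nw_n\big(\Psi(T_n)-L\sqrt{t_nt_{n+1}}\big)$$
has maximum $e_N^2$ on the orthant, attained at the interior point $t^*=(r_i^2)$.

In the $n$th summand, replace $\Psi$ by its tangent line $t\mapsto\mu_nt-c_n$ at $T_n(r)$. The new function is concave and has the same value and the same zero gradient at $t^*$. Its maximum is therefore still $e_N^2$. By (3.4), this is (3.5).

It remains to show that $\sigma_0>0$. The left side of (3.5) is stationary at $d=r$, so
$$\sigma_{n-1}r_n=L(w_{n-1}r_{n-1}+w_nr_{n+1})\quad(1\le n\le N),\qquad \sigma_Nr_{N+1}=r_{N+1}+Lw_Nr_N,$$
where the term containing $w_0$ is absent. If $\sigma_0=0$, the first $N$ equations give successively $w_1=\sigma_1=0,\dots,w_N=\sigma_N=0$. This contradicts the last equation. $\square$

For monotone operators we use a second algorithm.

**Algorithm 2.**

1. Put $b=\frac{11}{6}+3q$, $\lambda=\frac{11+18q}{11+6q}$ and $x_{-2}=x_{-1}=x_0$.

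2. For $n\ge0$, write $u_n=x_n-x_{n-1}$ (so that $u_{-1}=u_0=0$) and compute
$$x_{n+1}=P_C\Big(x_n+\frac{(8-5\lambda)u_n+5u_{n-1}-36L^{-1}\big((\lambda+1)Ax_n-Ax_{n-1}\big)}{36b+8\lambda}\Big). \tag{3.6}$$

## 4. MAIN RESULTS

### 4.1. The energy estimate.

**Lemma 4.1.** *Let $A:C\to H$ be $L$-Lipschitz, and let $x_0,\dots,x_N$ be generated by Algorithm 1. Given $y\in C$, set $x_{N+1}=y$ and $d_n=\|x_n-x_{n-1}\|$ for $1\le n\le N+1$. Then*

$$Q(d)+2\sum_{n=1}^Nw_n\big(\langle Ax_n,x_n-y\rangle-\mu_n\|x_n-y\|^2\big)\le\sigma_0\|x_0-y\|^2. \tag{4.1}$$

*Proof.* Put $u_n=x_n-x_{n-1}$ and $v_n=Ax_n-Ax_{n-1}$. For $1\le n\le N$, (2.1) and (3.3) give
$$\langle\sigma_{n-1}u_n+w_nAx_n-w_nv_n+w_{n-1}v_{n-1},\,x_n-y\rangle\le0.$$
Let $E_n=\sigma_n\|x_n-y\|^2-2w_n\langle v_n,x_n-y\rangle$. Doubling the inequality and using (2.2), we obtain
$$E_n-E_{n-1}+\sigma_{n-1}d_n^2+2w_{n-1}\langle v_{n-1},u_n\rangle+2w_n\big(\langle Ax_n,x_n-y\rangle-\mu_n\|x_n-y\|^2\big)\le0.$$
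Sum over $n$. The boundary terms are
$$E_0=\sigma_0\|x_0-y\|^2,\qquad E_N=\sigma_Nd_{N+1}^2+2w_N\langle v_N,u_{N+1}\rangle.$$
Since $\langle v_n,u_{n+1}\rangle\ge-Ld_nd_{n+1}$ for $1\le n\le N$, (4.1) follows. $\square$

### 4.2. Hard problems on a product of simplices.

Let $\Psi$ be a growth function or zero, and let $r$ be a strict chain. Set
$$m=\min_{1\le n\le N}\big(Lr_nr_{n+1}-\Psi(T_n(r))\big)>0,\qquad K=\frac{m+\Psi(R^2)}{r_1}.$$
Choose $\eta\in(0,r_{N+1})$ so small that $m_\eta:=m-2L\eta\sum_ir_i>0$. For a positive integer $M$, let $H=\mathbb R^{(N+1)\times M}$ with the Euclidean norm, let $x_0=0$, and let

$$C=\Big\{x\in H:\ x_{ij}\ge0,\ \sum_{j=1}^Mx_{ij}\le r_i\text{ for every }i\Big\}. \tag{4.2}$$

A list $J=(j_1,\dots,j_{N+1})\in\{1,\dots,M\}^{N+1}$ marks one entry in each row. Write $\xi_i=x_{i,j_i}$ for the marked entries of $x$. Let $p_J\in C$ have marked entries $r_i$ and all other entries zero. With $t_+=\max\{t,0\}$, define

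$$(A_Jx)_{ij}=\begin{cases}L(x_{ij}-\eta)_+,& j\ne j_i,\\ -K,& i=1,\ j=j_1,\\ -L(\xi_{i-1}-\eta)_+,& i\ge2,\ j=j_i.\end{cases} \tag{4.3}$$

**Lemma 4.2.** *The problem $(H,C,0,A_J,p_J)$ belongs to $\mathcal P(\Psi)$. Moreover, for all $x\in C$,*

$$\langle A_Jx,x-p_J\rangle\ge\Psi(\|x-p_J\|^2)+m_\eta\Big(1-\frac{\xi_{N+1}}{r_{N+1}}\Big). \tag{4.4}$$

*Proof.* Each nonconstant entry of $A_Jx$ is an $L$-Lipschitz function of a single entry of $x$, and no entry of $x$ is used twice. Hence $A_J$ is $L$-Lipschitz. Also $\|p_J\|^2=T_0(r)\le R^2$. It remains to prove (4.4), which implies (2.3).

Put
$$s_i=r_i-\xi_i\in[0,r_i],\qquad a=\sum_ir_is_i,\qquad a'=\sum_i\sum_{j\ne j_i}x_{ij}^2.$$
We have $\sum_{j\ne j_i}x_{ij}\le s_i$. It follows that $a,a'\le R^2$ and $\|x-p_J\|^2\le a+a'$. Therefore
$$\Psi(\|x-p_J\|^2)\le\Psi(a)+La'.$$

Since $(t-\eta)_+\ge t-\eta$, the unmarked entries contribute at least $La'-L\eta\sum_is_i$ to $\langle A_Jx,x-p_J\rangle$. The marked entries contribute at least
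$$Ks_1+L\sum_{i=1}^N(r_i-s_i)s_{i+1}-L\eta\sum_is_i.$$
So it suffices to show that
$$g(s)=Ks_1+L\sum_{i=1}^N(r_i-s_i)s_{i+1}-2L\eta\sum_is_i-\Psi\Big(\sum_ir_is_i\Big)-m_\eta\frac{s_{N+1}}{r_{N+1}}$$
is nonnegative on the box $\prod_i[0,r_i]$.

The function $g$ is concave in each variable separately, so its minimum is attained at a vertex. We have $g(0)=0$. At any other vertex, let $n+1$ be the first index with $s_{n+1}=r_{n+1}$. If $n\ge1$, then
$$g(s)\ge Lr_nr_{n+1}-\Psi(T_n(r))-2L\eta\sum_ir_i-m_\eta\ge0.$$
If $n=0$, the same estimate holds with its first two terms replaced by $Kr_1-\Psi(R^2)=m$. $\square$

**Lemma 4.3.** *For every $N$-evaluation method there is a list $J$ such that the output on $A_J$ satisfies $\hat x_{N+1,j_{N+1}}\le\eta$ with probability at least $1-(N+1)^2R/(\eta M)$.*

*Proof.* Fix the seed and choose $J$ uniformly at random. For $1\le k\le N$, let $A^{(k)}x$ agree with $A_Jx$ in rows $1,\dots,k$, and have entries $L(x_{ij}-\eta)_+$ throughout the later rows. This operator depends only on $j_1,\dots,j_k$. By (4.3),

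$$A^{(k)}x=A_Jx\quad\text{whenever }\xi_i\le\eta\text{ for all }i\ge k. \tag{4.5}$$

Run the method, answering its $k$th query with $A^{(k)}$. Let $y^1,\dots,y^N$ be the queries and $y^{N+1}$ the output. Then $y^k$ depends only on $j_1,\dots,j_{k-1}$.

Each row of a point of $C$ has at most $R/\eta$ entries exceeding $\eta$. Hence
$$\Pr\big(y^k_{i,j_i}>\eta\big)\le\frac{R}{\eta M}\qquad(1\le k\le i\le N+1).$$
With probability at least $1-(N+1)^2R/(\eta M)$, none of these events occurs. In that case (4.5) and induction on $k$ show that the run coincides with the true run on $A_J$, and its output has the required property. Averaging over the seed and then choosing the best $J$ proves the lemma. $\square$

### 4.3. The exact complexity.

**Theorem 4.4.** *Let $\Psi$ be a growth function, and let $e_N$ be given by (3.2).*

(i) *With the parameters of Lemma 3.1, Algorithm 1 satisfies $\|x_N-p\|\le e_N$ on every problem in $\mathcal P(\Psi)$.*

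(ii) *For every $\varepsilon>0$ there is a finite-dimensional product of simplices $C$ with the following property. For every $N$-evaluation method, some problem in $\mathcal P(\Psi)$ on $C$ gives $\|\hat x-p\|\ge e_N-\varepsilon$ with probability at least $1-\varepsilon$.*

*Consequently,*
$$\min_{\text{methods}}\ \sup_{\mathcal P(\Psi)}\ \mathbb E\|\hat x-p\|=e_N.$$

*Proof.* (i) By (2.3) and Lemma 3.1,
$$\langle Ax_n,x_n-p\rangle-\mu_n\|x_n-p\|^2\ge-c_n.$$
Lemma 4.1 with $y=p$ therefore gives $Q(d)\le\sigma_0R^2+2\sum_nw_nc_n$. By (3.5), $\|x_N-p\|=d_{N+1}\le e_N$.

(ii) By Lemma 3.1, there is a strict chain with $r_{N+1}\ge e_N-\varepsilon/2$. In the construction above, take $\eta\le\varepsilon/2$ and $M\ge(N+1)^2R/(\eta\varepsilon)$. Lemmas 4.2 and 4.3 give a problem on which $\|\hat x-p_J\|\ge r_{N+1}-\eta$ with probability at least $1-\varepsilon$. $\square$

Under the strong Minty condition, the program (3.2) can be solved explicitly.

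**Theorem 4.5.** *Let $\Psi(t)=\mu t$ with $0<\mu\le L$. Put $\tau=\max\{q,\sqrt{F_{N-1}/F_{N+1}}\}$ and*
$$X_n=\tau F_{N+1-n}+F_{N-n},\qquad Y_n=X_1F_n+X_0F_{n-1}\qquad(0\le n\le N+1).$$
*Then*
$$e_N^2=\frac{\tau R^2}{X_0X_1}. \tag{4.6}$$
*Algorithm 1 attains this error with*
$$\mu_n=\mu,\qquad \sigma_n=\frac{Y_{n+1}}{X_{n+1}},\qquad w_n=\frac{\sigma_n-\sigma_{n-1}}{2\mu}. \tag{4.7}$$
*Moreover, $R\rho^N\le e_N\le R\rho^{N-1}$. If $N\ge2$ and $\mu\le L/2$, then*
$$e_N=\frac{R}{F_N+\sqrt{F_N^2+(-1)^N}}. \tag{4.8}$$

*Proof.* The numbers $X_n,Y_n$ are positive. They satisfy $X_{N+1}=1$, $X_N=\tau$, $Y_0=X_0$, $Y_1=X_1$, and

$$X_{n-1}-X_{n+1}=qX_n,\qquad Y_{n+1}-Y_{n-1}=qY_n\qquad(1\le n\le N). \tag{4.9}$$

**Step 1: a chain.** Let $r=(X_1,\dots,X_N,\sqrt{\tau/q})$. Since $qX_i^2=X_{i-1}X_i-X_iX_{i+1}$, we have
$$qT_n(r)=X_nX_{n+1}\qquad(0\le n\le N).$$
Thus $\mu T_n(r)\le Lr_nr_{n+1}$ holds with equality for $1\le n<N$. It holds for $n=N$ because $\tau\ge q$. Rescaling $r$ so that $T_0(r)=R^2$ gives $e_N^2\ge\tau R^2/(X_0X_1)$.

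This step works for every $\tau\ge q$. The choice $\tau=\rho^{-1}$ gives $X_n=\rho^{n-N-1}$, and hence $e_N\ge R\rho^N$.

**Step 2: the weights are nonnegative.** Put
$$Z_n=X_nY_n,\qquad W_n=X_nY_{n+1}-X_{n+1}Y_n.$$
Then $W_0=0$, and $W_n=2\mu w_nX_nX_{n+1}$ for $1\le n\le N$. By (4.9),
$$X_n(Y_{n+1}-Y_{n-1})=qZ_n=Y_n(X_{n-1}-X_{n+1}).$$
Adding and subtracting the two outer expressions gives

$$W_{n-1}+W_n=2qZ_n,\qquad X_nY_{n+1}+X_{n+1}Y_n=2X_0X_1. \tag{4.10}$$

The second identity holds for $0\le n\le N$, and it says that $X_nY_{n+1}=X_0X_1+W_n/2$. Using (4.9) again,
$$Z_{n+1}-Z_{n-1}=q(X_{n-1}Y_n-X_nY_{n+1})=\tfrac q2(W_{n-1}-W_n).$$
So $Z_n+Z_{n+1}+\frac q2W_n$ has the constant value $X_0^2+X_1^2$. With (4.10), this yields
$$W_{n-1}+(2+q^2)W_n+W_{n+1}=(4+q^2)\overline W\quad(1\le n<N),\qquad \overline W:=\frac{2q(X_0^2+X_1^2)}{4+q^2}.$$
Consequently
$$2|W_n-\overline W|\le|W_{n-1}-\overline W|+|W_{n+1}-\overline W|.$$
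The sequence $|W_n-\overline W|$ is thus convex, and so it is bounded by the larger of its end values. Since $W_0=0$, all the $W_n$ are nonnegative provided that $0\le W_N\le2\overline W$.

Substitution gives
$$W_N=\tau Y_{N+1}-Y_N=2F_N(\tau^2F_{N+1}-F_{N-1})\ge0.$$
By the definition of $\tau$, either $W_N=0$ or $\tau=q$. In the second case $X_1=F_{N+1}$ and $X_0=F_{N+2}\ge(1+q^2)F_N$. As $q\le1$,
$$2\overline W\ge\frac{8qX_0X_1}{4+q^2}\ge2qF_NF_{N+1}\ge W_N.$$
Hence the parameters (4.7) are admissible, with $\sigma_0=1$.

**Step 3: the upper bound.** Comparing coefficients by means of (4.10), we find
$$Q(d)=\frac1{2q}\sum_{n=1}^NW_n\Big(\frac{d_n}{X_n}-\frac{d_{n+1}}{X_{n+1}}\Big)^2+\Big(\sigma_N-\frac{W_N}{2q}\Big)d_{N+1}^2.$$
Also $\tau\sigma_N=X_NY_{N+1}=X_0X_1+W_N/2$. Since $W_N=0$ or $\tau=q$, the last coefficient equals $X_0X_1/\tau$.

Lemma 4.1 with $y=p$ gives $Q(d)\le R^2$. Therefore $\|x_N-p\|^2\le\tau R^2/(X_0X_1)$. Together with Step 1 and Theorem 4.4, this proves (4.6) and the optimality of (4.7).

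**Step 4: the remaining formulas.** Expanding the product and applying the arithmetic–geometric mean inequality gives
$$\frac{X_0X_1}{\tau}=F_N^2+F_{N-1}F_{N+1}+F_N\Big(\tau F_{N+1}+\frac{F_{N-1}}\tau\Big)\ge\Big(F_N+\sqrt{F_{N-1}F_{N+1}}\Big)^2.$$
Equality holds when $\tau^2=F_{N-1}/F_{N+1}$. For $N\ge2$ we have
$$F_{N+1}=(1+q^2)F_{N-1}+qF_{N-2}\le(2+q^2)F_{N-1}.$$
If also $q\le1/2$, then $F_{N-1}/F_{N+1}\ge4/9>q^2$, so equality holds. Now (2.4) gives (4.8).

Finally, (2.4) and the addition formulas give $F_N\ge\sinh((N-1)h)$ for even $N$, and $F_N\ge\cosh((N-1)h)$ for odd $N$. In both cases
$$F_N+\sqrt{F_N^2+(-1)^N}\ge e^{(N-1)h}.$$
Hence $e_N\le R\rho^{N-1}$. $\square$

The parameters (4.7) depend on $N$. Constant steps lose a factor of at most $\sqrt2$.

**Corollary 4.6.** *Assume (1.3) with $0<\mu\le L$, and let $\|x_0-p\|\le R$. Run (1.4) from $x_{-1}=x_0$ with*
$$\theta_n=0,\qquad\gamma_n=\frac1{2L\rho},\qquad\alpha_n=\frac{\rho}{2L}.$$
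*Then $\|x_N-p\|\le\sqrt2R\rho^N\le\sqrt2\,e_N$ for every $N\ge1$.*

*Proof.* This is Algorithm 1 with $\mu_n=\mu$, $\sigma_n=\rho^{-2n}$ and $w_n=\rho^{1-2n}/(2L)$ for $n\ge1$. With $D_n=\rho^{1-n}d_n$,
$$2Q(d)=D_1^2+\sum_{n=1}^N(D_n-D_{n+1})^2+D_{N+1}^2\ge\rho^{-2N}d_{N+1}^2.$$
Apply Lemma 4.1 with $y=p$. $\square$

### 4.4. The plain Minty condition.

Let $k_1$ and $k_2$ be the numbers of odd and even integers in $\{1,\dots,N+1\}$, and put
$$\nu_N=2\sqrt{k_1k_2}=\begin{cases}N+1,&N\text{ odd},\\ \sqrt{N(N+2)},&N\text{ even}.\end{cases}$$

**Theorem 4.7.** *Over all $N$-evaluation methods,*
$$\min_{\text{methods}}\ \sup_{\mathcal P(0)}\ \mathbb E\langle A\hat x,\hat x-p\rangle=\frac{LR^2}{\nu_N}.$$
*The minimum is attained by returning a randomly chosen iterate of Algorithm 1.*

*Proof.* Let $r_i^2=R^2/(2k_1)$ for odd $i$, and $r_i^2=R^2/(2k_2)$ for even $i$. Then $T_0(r)=R^2$ and $r_nr_{n+1}=R^2/\nu_N$. This is a strict chain for $\Psi=0$, with $m=LR^2/\nu_N$.

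By (4.4) and Lemma 4.3, every method has a problem on which
$$\mathbb E\langle A\hat x,\hat x-p\rangle\ge m_\eta\Big(1-\frac\eta{r_{N+1}}\Big)\Big(1-\frac{(N+1)^2R}{\eta M}\Big).$$
Letting $M\to\infty$ and then $\eta\to0$ proves the lower bound.

For the upper bound, put $\beta_0=0$ and $\beta_n=r_n^2-\beta_{n-1}$ for $1\le n\le N+1$. Then
$$\beta_{2k}=\frac{R^2}2\Big(\frac k{k_2}-\frac k{k_1}\Big),\qquad\beta_{2k+1}=\frac{R^2}2\Big(\frac{k+1}{k_1}-\frac k{k_2}\Big).$$
These numbers are nonnegative, since $k\le k_2\le k_1\le k_2+1$. Moreover $\beta_{N+1}=0$, so $2\sum_{n=1}^N\beta_n=R^2$.

Take $\sigma_0=1$, $\mu_n=0$ and $w_n=\beta_n/(Lr_nr_{n+1})$. Then
$$Q(d)=\sum_{n=1}^N\beta_n\Big(\frac{d_n}{r_n}-\frac{d_{n+1}}{r_{n+1}}\Big)^2\ge0,\qquad\sum_{n=1}^Nw_n=\frac{\nu_N}{2L}.$$
Lemma 4.1 yields

$$2\sum_nw_n\langle Ax_n,x_n-p\rangle\le\|x_0-p\|^2. \tag{4.11}$$

Return $x_n$ with probability proportional to $w_n$. $\square$

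**Remark 4.8.** An estimate of the form (4.11), in which the weights are the step sizes, underlies the analysis of extragradient-type methods; see [9, 12]. Suppose that a method of any kind uses $N$ evaluations to produce points of $C$, and that (4.11) holds throughout $\mathcal P(0)$ with prescribed nonnegative weights. Sampling one of the points and applying Theorem 4.7 gives
$$\sum_nw_n\le\frac{N+1}{2L}.$$
For odd $N$, the optimal weights above are $1/L,0,1/L,\dots,0,1/L$, which turn (3.3) into a projected form of Tseng's method. Thus individual steps can equal $1/L$, but their asymptotic average cannot exceed $1/(2L)$.

### 4.5. A faster rate for monotone operators.

**Theorem 4.9.** *Let $A:C\to H$ be monotone and $L$-Lipschitz. Assume (1.3) with $0<\mu\le L$, and let $\|x_0-p\|\le R$. Then Algorithm 2 satisfies*
$$\|x_N-p\|^2\le\frac{6L}{\mu}\Big(\frac{11L+6\mu}{11L+18\mu}\Big)^NR^2\qquad(N\ge1).$$
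*If $\mu\le L/12$, the ratio in parentheses is strictly smaller than $\rho^2$.*

*Proof.* After dividing $A$ by $L$, we may assume that $L=1$ and $\mu=q$. Fix $N$ and redefine $x_n=p$ for $n>N$. Put
$$u_n=x_n-x_{n-1},\qquad v_n=Ax_n-Ax_{n-1},\qquad z_n=v_n-\tfrac8{36}u_n-\tfrac5{36}u_{n-1}.$$
For $0\le n<N$, (2.1) and (3.6) give
$$\langle bu_{n+1}+\lambda Ax_{n+1}-\lambda z_{n+1}+z_n,\,x_{n+1}-p\rangle\le0.$$
Let $E_n=b\|x_n-p\|^2-2\langle z_n,x_n-p\rangle$. Using (1.3), (2.2) and $b+2\lambda q=\lambda b$, we obtain
$$\lambda E_{n+1}-E_n+b\|u_{n+1}\|^2+2\langle z_n,u_{n+1}\rangle\le0.$$
Multiply by $\lambda^n$ and sum. Since $E_0\le bR^2$ and $E_N=b\|u_{N+1}\|^2+2\langle z_N,u_{N+1}\rangle$, this gives

$$\sum_{n\ge0}\lambda^n\big(b\|u_{n+1}\|^2+2\langle z_n,u_{n+1}\rangle\big)\le bR^2. \tag{4.12}$$

All the series in this proof have only finitely many nonzero terms.

Define $G_n$ by
$$36G_n=41\|u_n\|^2+\|u_{n-1}\|^2+4\langle u_n,u_{n-1}\rangle-12\langle v_n,u_n+u_{n-1}\rangle.$$
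Expanding both sides verifies the identity
$$\begin{aligned}\tfrac{11}6\|u_{n+1}\|^2+2\langle z_n,u_{n+1}\rangle-G_{n+1}+G_n
={}&\Big\|v_n+\frac{5u_{n+1}-2u_n-u_{n-1}}6\Big\|^2+\big(\|u_n\|^2-\|v_n\|^2\big)\\&+\tfrac13\langle Ax_{n+1}-Ax_{n-1},\,x_{n+1}-x_{n-1}\rangle.\end{aligned}$$
The right side is nonnegative, by Lipschitz continuity and monotonicity.

Let $D=\sum_{n\ge0}\lambda^n\|u_{n+1}\|^2$. Since $G_0=0$ and $b=\frac{11}6+3q$, (4.12) implies
$$3qD-(\lambda-1)\sum_{n\ge0}\lambda^nG_{n+1}\le bR^2.$$
From $\langle v_n,u_n\rangle\ge0$ and $\|v_n\|\le\|u_n\|$ we get $36G_n\le49\|u_n\|^2+9\|u_{n-1}\|^2$. As $\lambda<2$, it follows that
$$\sum_{n\ge0}\lambda^nG_{n+1}\le\frac{49+9\lambda}{36}D\le2D.$$
Also $\lambda-1\le12q/11$ and $b\le29/6$. Hence
$$\lambda^N\|x_N-p\|^2\le D\le\frac{11b}{9q}R^2\le\frac6qR^2,$$
which is the stated estimate.

For the last assertion, note that $\lambda-1=12q/(11+6q)$ and $\rho^{-2}-1=q/\rho$. If $q\le1/12$, then
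$$\frac{12}{11+6q}\ge\frac{24}{23}>1+\frac1{24}+\frac1{1152}\ge\frac q2+\sqrt{1+\frac{q^2}4}=\frac1\rho.$$
Thus $\lambda>\rho^{-2}$. $\square$

## 5. NUMERICAL EXAMPLES AND ILLUSTRATIONS

**Example 5.1.** Let $\mu/L=1/10$. Table 1 compares (4.8) with the earlier guarantee (1.5). The entries are rounded values of these formulas.

| $N$ | Optimal error $e_N/R$ | Bound on $\Vert x_N-p\Vert/R$ from (1.5) |
|---|---|---|
| 2 | 0.905 | 3.015 |
| 10 | 0.607 | 2.059 |
| 100 | 0.00676 | 0.0283 |

TABLE 1. Worst-case errors for $\mu/L=1/10$.

For $N=4$, the optimal steps given by (4.7) are
$$L(\gamma_0,\gamma_1,\gamma_2,\gamma_3)\approx(1.099,\ 0.010,\ 1.099,\ 0).$$
The last iteration consists of the reflection term alone.

**Example 5.2.** Let $\Psi(t)=\mu t^k$, with $k>1$ and $k\mu(2R^2)^{k-1}\le L$. Then
$$e_N^2\sim\Big(\frac{L}{(k-1)\mu N}\Big)^{1/(k-1)}\qquad(N\to\infty).$$

For the lower bound, put $a_0=R^2$ and $a_n=a_{n-1}-\Psi(a_{n-1})/L$. Take $r_n^2=a_{n-1}-a_n$ for $n\le N$, and $r_{N+1}^2=a_N$. Then $T_n(r)=a_n$, and both $r_n^2$ and $r_{n+1}^2$ are at least $\Psi(a_n)/L$. So $r$ is a chain and $e_N^2\ge a_N$. The sequence $a_n$ decreases to zero, and $a_n^{1-k}-a_{n-1}^{1-k}\to(k-1)\mu/L$.

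For the upper bound, every chain satisfies
$$T_{n-1}-T_{n+1}\ge2r_nr_{n+1}\ge2\Psi(T_{n+1})/L.$$
Hence $e_N^2$ is at most the $\lfloor N/2\rfloor$th iterate of $R^2$ under the inverse of $t\mapsto t+2\Psi(t)/L$. Along these iterates, the increments of $t^{1-k}$ tend to $2(k-1)\mu/L$. The two bounds are therefore asymptotically equal.

**Example 5.3.** Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $A(s,t)=(Ls,1)$. This operator is monotone and $L$-Lipschitz, it never vanishes, and the origin is a Minty solution.

In (1.4), take $\gamma_n=\alpha_n=3/(4L)$ and $\theta_n=\theta\in(0,1/20)$. The hypotheses of [14, Theorem 4.3] then hold with $\delta=1/5$. The first coordinate obeys a linear recurrence with characteristic polynomial
$$z^2+\big(\tfrac12-\theta\big)z-\big(\tfrac34-\theta\big).$$
This polynomial is negative at $-1$, so it has a root below $-1$. Since $1$ is not a root, two equal nonzero starting points produce unbounded iterates.

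The discrepancy comes from inequality (4.8) of [14]. The total coefficient of $\|x_{n+1}-x_n\|^2$ on its left side should be $\delta-\theta_n$, not $1+\delta-\theta_n$.

**Remark 5.4.** The lower bounds remain true if evaluations outside $C$ are allowed, because $A_J\circ P_C$ is an $L$-Lipschitz extension that reveals nothing more. They also remain true if each evaluation is replaced by a batch of a fixed number of simultaneous evaluations. One only has to increase $M$ in Lemma 4.3.

**Remark 5.5.** The upper bound in Theorem 4.5 applies to $\mu$-strongly pseudo-monotone problems with a solution and $\mu\le L$. The upper bound in Theorem 4.7 applies to quasi-monotone problems with a Minty solution.

The lower bounds concern the full Minty classes, so they limit every analysis that uses only Lipschitz continuity and the Minty inequality. They rely on constraints and on high dimension; for methods whose complexity depends on the dimension, see [1]. We have not determined the exact complexity of the unconstrained, quasi-monotone or monotone subclasses. Theorem 4.9 shows that the monotone subclass has a strictly better optimal linear rate when $\mu\le L/12$.
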